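\documentclass[draftclsnofoot,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\sgn}{{\sf sign}}
\newcommand{\nmse}{{\sf nmse}}
\newcommand{\mmse}{{\sf mmse}}

\begin{document}
\title{The Computational Threshold of\\ Bayesian Federated Learning over Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Bayesian federated learning (BFL), $K$ devices send the signs of jointly Gaussian gradients over noisy links, and the server estimates the sum of the gradients by its conditional mean. This paper asks whether any efficient aggregator can match the accuracy of that estimate. Under the planted clique conjecture, we prove that the answer is negative at every fixed signal-to-noise ratio (SNR). There are Gaussian factor priors for which BFL removes all but an arbitrarily small fraction of the variance of the sum, while no polynomial-size aggregator removes more than an arbitrarily small fraction. We then locate the SNR at which this gap closes. Above $\frac12\ln K$, a polynomial-time aggregator matches BFL for every Gaussian prior, provided that BFL is charged a vanishing rate of device dropouts. Under the planted dense subhypergraph conjecture, the full gap persists at SNR $c\ln K$ for every $0<c<\frac12$, even if BFL is charged any constant dropout rate. The threshold lies $6$ dB below the SNR needed to detect all the signs separately.
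\end{abstract}

\section{Introduction}
Federated learning trains a shared model from gradients that are computed on many devices \cite{mcmahan}. To save uplink resources, a device may send a single bit for each gradient entry \cite{bernstein}. Over a wireless link these bits arrive with noise, and the server has to turn them into an estimate of the sum of the gradients.

Lee, Park, Hong, Eldar, and Lee \cite{lee} treated this step as Bayesian inference. They placed a joint Gaussian prior on the gradients and took the conditional mean as the aggregator, calling the method Bayesian federated learning (BFL). The conditional mean minimizes the mean-squared error (MSE), but it is a high-dimensional integral. They identified its cost as an obstacle and offered two substitutes: a scalable rule (SBFL) that ignores correlations, and a Bussgang-based linear rule. Their work leaves open whether a better algorithm could keep the accuracy of BFL at polynomial cost.

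The integral alone does not settle this question. Conditional means of one-bit quantized Gaussian vectors have been studied in channel estimation \cite{fesl,ding} and in probit regression \cite{durante}. In those problems the noise enters \emph{before} the quantizer. The posterior is then log-concave, and it can be sampled in polynomial time \cite{applegate,lovasz}. In BFL the noise enters \emph{after} the quantizer, and the posterior is a mixture over $2^K$ orthants.

Noise after the quantizer can be handled efficiently when the measurement vectors are independent Gaussians \cite{plan}, or when polynomially many further samples are available \cite{blum}. The closest negative result is due to Diakonikolas et al.\ \cite{diakonikolas}. It shows that statistical query algorithms need more samples than the information-theoretic minimum to learn a strongly biased halfspace from noisy labels. We use the same underlying idea, that noise can conceal rare labels. Posterior sampling is also known to be hard for non-Gaussian priors built from one-way functions \cite{gupta}. To our knowledge, no earlier result rules out general efficient estimators in the Gaussian model of BFL, or determines the SNR at which estimation becomes tractable.

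This paper does both. Our contributions are as follows.

\begin{itemize}
\item We prove that BFL cannot be efficiently approximated at any fixed SNR, assuming the planted clique conjecture. For every $\eta>0$, we construct priors on which BFL has normalized MSE at most $\eta$, while every efficient aggregator has normalized MSE at least $1-\eta$. The gradients and the noise are drawn from the model, and the prior is known. The bound applies to all polynomial-size circuits, so it covers neural networks of polynomial size however they are trained.

\item We identify $\frac12\ln K$ as the critical SNR. Above it, discarding the doubtful signs and sampling the remaining posterior matches BFL for every prior, up to a vanishing dropout rate. Below it, the gap between $\eta$ and $1-\eta$ persists, assuming the planted dense subhypergraph conjecture.

\item We obtain a corresponding lower bound for one device with a correlated $M$-dimensional gradient. This is the integral that remains in \cite{lee} after the correlation between devices has been dropped.
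\end{itemize}

The lower bounds use average-case reductions in the tradition of \cite{berthet,mawu,brennan}. The main difficulty is that a centered Gaussian prior has no sparse or discrete part in which to plant a combinatorial object. We plant it in the extreme values of the latent factors, and then amplify the resulting narrow range of hardness by secret sharing.

Section II describes the model, and Section III gives the efficient aggregator. Section IV constructs the hard priors, and Section V states the lower bounds. Section VI concludes the paper. The proofs are in the appendix.

\section{Wireless Federated Learning with a Gaussian Prior}
We study one communication round and one gradient coordinate. All limits are taken as $K\to\infty$. We write $Q$ for the standard Gaussian tail function.

{\bf Local gradients:} Device $k\in[K]$ holds the centered gradient $g_k$, where ${\bf g}\sim\mathcal N({\bf 0},{\bm\Sigma})$. The matrix ${\bm\Sigma}$ is positive definite and known to the server. The server wants $g_\Sigma=\sum_kg_k$.

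{\bf Uplink transmission:} After normalization, the server receives
\begin{align}
y_k=\sqrt{\rho_k}\,\sgn(g_k)+z_k,\qquad k\in[K],
\end{align}
where the $z_k$ are independent standard Gaussians. The SNR $\rho_k$ is the squared fading gain divided by the noise variance, and it is known to the server.

{\bf Aggregation:} The normalized MSE of an aggregator $U$ is
\begin{align}
\nmse(U)=\frac{\E\left[(g_\Sigma-U({\bf y}))^2\right]}{\E\left[g_\Sigma^2\right]}.
\end{align}
The aggregator $U=0$ has $\nmse(U)=1$. We call $U$ \emph{efficient} if it is computed by randomized circuits of size polynomial in $K$, which read polynomially many bits of each $y_k$. The circuits may depend arbitrarily on the prior and the SNRs.

{\bf Bayesian benchmark:} Suppose that each $y_k$ is erased independently with probability $\delta$. Let $\mmse_\delta$ be the normalized MSE of the conditional mean given the surviving outputs. Thus $\mmse_0$ is the error of BFL, and $\mmse_\delta$ is nondecreasing in $\delta$. We call $U$ \emph{near-Bayesian} for a sequence of priors if
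\begin{align}
\nmse(U)\le\mmse_\delta+o(1)\quad\text{for every fixed }\delta>0.
\end{align}
Only the benchmark suffers dropouts. The aggregator $U$ sees every output.

The results extend to polynomially many independent coordinates with a common prior. An algorithm can treat them one at a time, and a reduction can simulate all but one of them.

\section{Efficient Aggregation above the Threshold}
A false sign can move the posterior far from the truth, whereas a missing sign leaves it log-concave. This suggests keeping only the signs that are all correct with high probability.

\subsection{Algorithm}
{\bf Selection:} The server keeps the devices in
\begin{align}
\mathcal K=\left\{k:\ |y_k|\ge\sqrt{2\ln K}-\sqrt{\rho_k}\right\}.\label{eq:keep}
\end{align}

{\bf Sampling:} It draws $K$ independent samples from $\mathcal N({\bf 0},{\bm\Sigma})$ conditioned on $\sgn(g_k)=\sgn(y_k)$ for all $k\in\mathcal K$. Each sample is drawn to within $K^{-2}$ in total variation. For rational ${\bm\Sigma}$, this takes time polynomial in $K$ and the bit length of ${\bm\Sigma}$, as a special case of log-concave sampling \cite{applegate,lovasz}.

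{\bf Aggregation:} It averages $g_\Sigma$ over the samples and clips the result to magnitude $(\ln K)^{1/8}\sqrt{\E[g_\Sigma^2]}$. We denote the output by $U_{\sf sel}$.

\subsection{MSE Bound}
\begin{thm}\label{thm1}
Let $\rho=\min_k\rho_k$. Put $\delta_K=Q(2\sqrt\rho-\sqrt{2\ln K})$ if $\rho<2\ln K$, and $\delta_K=0$ otherwise. Then, uniformly over priors and SNRs,
\begin{align}
\nmse(U_{\sf sel})\le\mmse_{\delta_K}+o(1).
\end{align}
In particular, $U_{\sf sel}$ is near-Bayesian for all priors if $\rho\ge(\frac12+\epsilon)\ln K$ for a fixed $\epsilon>0$.
\end{thm}
\begin{proof}
See Appendix \ref{app1}.
\end{proof}

Detecting all $K$ signs separately requires an SNR of about $2\ln K$. Theorem \ref{thm1} needs a quarter of that. The rest of the paper shows that no efficient method can lower the constant further.

\section{Hard Gaussian Priors}
Our priors are factor models. Each gradient is a linear combination of shared standard Gaussian factors plus its own independent standard Gaussian term, denoted by $\xi$. Hence ${\bm\Sigma}={\bf I}+{\bf A}{\bf A}^\top$.

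\subsection{The Basic Module}
Fix integers $N,q,L$ and a loading $\beta>0$, and put $t=\sqrt{2\ln N}$. A module has private factors $x_1,\ldots,x_N$ and an input $\tau\in\mathbb R$. For every $q$-element set $e\subset[N]$, it contains $L$ devices with gradients
\begin{align}
g_{e,l}=\xi_{e,l}+\beta\sum_{i\in e}x_i-t\tau,\qquad l\in[L].\label{eq:module}
\end{align}
Let $G(\tau)$ be the law of their channel outputs. Let $G(+\infty)$ be the law when all signs are negative, and $G(-\infty)$ the law when all are positive. Negating a sample of $G(\tau)$ gives a sample of $G(-\tau)$.

For large $\tau$, the positive signs are concentrated on sets $e$ whose factors are all unusually large. They form a small dense hypergraph under the channel noise. We will find constants $\tau_0<\tau_1$ such that this hypergraph is invisible to efficient algorithms for $\tau\ge\tau_0$, yet statistically detectable for $\tau\le\tau_1$.

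\subsection{The Full Prior}\label{sec:prior}
The construction uses constants $n,J,m\in\mathbb N$ and $\lambda>0$, which do not depend on $K$.

{\bf Shares:} Let $s$ and $v_{j,i}$, for $j\in[J]$ and $i\in[n]$, be independent standard Gaussians. Define
\begin{align}
v_{j,0}=\frac1{2n}\sum_{i=1}^nv_{j,i}+\lambda s.\label{eq:share}
\end{align}
We call $v_{j,0},\ldots,v_{j,n}$ the shares of block $j$. Any complete block determines $s$. For small $\lambda$, one hidden share in every block conceals $s$. This is additive secret sharing with the tribes structure of \cite{benor}.

{\bf Modules:} For each share $v$ and each $h=0,1,\ldots,m^2$, we include a module with input $\exp(h/m)\,v$ and fresh private factors.

{\bf Carriers:} Every remaining device has the gradient
\begin{align}
g_k=\xi_k+s+(-1)^k(\ln K)\,s',\label{eq:carrier}
\end{align}
where $s'$ is one more independent factor and the carriers are numbered consecutively. Almost all devices will be carriers. They make the average gradient close to $s$, while their signs are controlled by $s'$.

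All these gradients are linear in independent standard Gaussians, so the prior is centered and jointly Gaussian.

\section{Performance Analysis}
\subsection{Assumptions}
Consider two laws for a $q$-uniform hypergraph on $[N]$. Under the \emph{null} law, hyperedges appear independently with probability $p_0$. Under the \emph{planted} law, each vertex is first selected independently with probability $N^{\gamma-1}$. Hyperedges then appear independently, with probability $p_1$ inside the selected set and $p_0$ elsewhere. The laws are \emph{indistinguishable} if every family of polynomial-size randomized circuits accepts them with probabilities that differ by $o(1)$.

{\bf Assumption 1 (planted clique):} The laws are indistinguishable for $q=2$, $p_0=\frac12$, $p_1=1$, and every fixed $0<\gamma<\frac12$.

{\bf Assumption 2 (planted dense subhypergraph):} The laws are indistinguishable for $p_1=N^{-a}$ and $p_0=N^{-a'}$ whenever $q,a,a',\gamma$ are fixed with $0<a<a'<q-1$, $0<\gamma<\frac12$, and $a>\gamma a'$.

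Assumption 1 is the usual planted clique conjecture, stated for circuits \cite{jerrum,barak}. Assumption 2 is a form of the dense-versus-random conjecture \cite{bhaskara,chlamtac}. Low-degree polynomial tests are known to fail in the stated range \cite{dhawan}. We use only $\gamma=7/16$, and in Assumption 2 only $a'=2a$.

We consider two regimes.
\begin{itemize}
\item[(A)] Assumption 1 holds, and $\rho_0\le\rho_k\le c_0\ln K$ for all $k$. Here $\rho_0>0$ is any constant, and $c_0>0$ is an absolute constant fixed in the proof.
\item[(B)] Assumption 2 holds, and all links have a common SNR $\rho$ with $\epsilon\ln K\le\rho\le(\frac12-\epsilon)\ln K$, for a fixed $\epsilon\in(0,\frac14)$.
\end{itemize}

\subsection{MSE Bounds}
The following proposition gives the two properties of the module.

\begin{prop}\label{prop1}
In either regime there are constants $q,\beta,c>0$ and $0<\tau_0<\tau_1<\tau_2$, and integers $N,L$ with $K^c\le N\le K^{1/3}$ and $N^qL\le K^{1-c}$ for large $K$, such that the following hold.
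\begin{enumerate}
\item An efficient randomized map takes a number $\tau\ge\tau_0$ and a hypergraph from an instance of the relevant assumption. It sends the null law to $G(+\infty)$ and the planted law to $G(\tau)$. Both errors are $o(1)$ in total variation, uniformly in $\tau$.
\item For each fixed dropout rate $\delta<1$, there is a test whose acceptance probability $\psi(\tau)$ on $G(\tau)$ is nonincreasing in $\tau$, with $\psi(\tau_1)=1-o(1)$ and $\psi(\tau_2)=o(1)$. The function $\psi$ does not depend on which links the module occupies.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix \ref{app2}.
\end{proof}

Our main result turns the interval $[\tau_0,\tau_1]$ into an almost maximal gap in MSE.

\begin{thm}\label{thm2}
In either regime, for every $\eta\in(0,1)$ there are priors ${\bm\Sigma}={\bf I}+{\bf A}{\bf A}^\top$ such that
\begin{align}
\limsup_{K\to\infty}\ \mmse_\delta&\le\eta&&\text{for every fixed }\delta\in[0,1),\label{eq:upper}\\
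\liminf_{K\to\infty}\ \nmse(U)&\ge1-\eta&&\text{for every efficient }U.\label{eq:lower}
\end{align}
They satisfy ${\rm rank}({\bf A})=O(K^{1/3})$, $\max_k\Sigma_{kk}=O(\ln^2K)$, and $\E[g_\Sigma^2]=(1+o(1))K^2$. In regime (A), they do not depend on the SNRs.
\end{thm}
\begin{proof}
See Appendix \ref{app3}.
\end{proof}

The quantity being hidden is not a negligible component of the gradients. The average gradient has variance close to one, within a polylogarithmic factor of each local variance. The cause of the hardness is the channel noise: on the same priors with noiseless links, $U_{\sf sel}$ has normalized MSE at most $\eta+o(1)$.

\begin{cor}\label{cor1}
Let all links have SNR $c\ln K$. If $c>\frac12$, a polynomial-time aggregator is near-Bayesian for all priors. If $0<c<\frac12$ and Assumption 2 holds, there are priors for which no efficient aggregator is near-Bayesian.
\end{cor}
\begin{proof}
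Apply Theorem \ref{thm1}, and Theorem \ref{thm2} in regime (B) with $\eta=1/3$.
\end{proof}

The obstruction also occurs within a single device. In the next statement, $M$ replaces $K$ in the definition of the regimes.

\begin{cor}\label{cor2}
Let one device send the $M$ signs of ${\bf g}\sim\mathcal N({\bf 0},{\bm\Sigma})$. In either regime, for every $\eta\in(0,1)$ there are priors such that
\begin{align}
\E\left\|{\bf g}-\E[{\bf g}\mid{\bf y}]\right\|_2^2\le(\eta+o(1))\,{\rm tr}\,{\bm\Sigma},
\end{align}
while every efficient estimator of ${\bf g}$ has MSE at least $(1-\frac2\pi-\eta-o(1))\,{\rm tr}\,{\bm\Sigma}$.
\end{cor}
\begin{proof}
See Appendix \ref{app4}.
\end{proof}

The fraction $1-\frac2\pi$ is the error of the element-wise rule of \cite{lee} on noiseless links, when each entry is scaled by its own standard deviation. On these priors, no efficient use of the correlations improves on that value by more than $\eta$.

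\section{Conclusion}
We showed that the accuracy of Bayesian gradient aggregation can be out of reach for every efficient server. Under the planted clique conjecture, this happens at every fixed SNR. Under the planted dense subhypergraph conjecture, efficient near-Bayesian aggregation has a sharp threshold at SNR $\frac12\ln K$. Below the threshold, a general guarantee must either restrict the prior or change the transmission, for example by protecting the signs with a channel code.

The lower bounds are asymptotic, their constants are large, and they concern specially constructed priors. It would be useful to identify natural classes of priors that are tractable at every SNR. For SNRs between $\frac12\ln K$ and $2\ln K$, we also leave open whether the vanishing dropout rate in Theorem \ref{thm1} can be replaced by zero.

\appendix

\subsection{Proof for Theorem 1}\label{app1}
The variables $y_k\,\sgn(g_k)\sim\mathcal N(\sqrt{\rho_k},1)$ are independent of one another and of ${\bf g}$. Hence $\mathcal K$ is independent of ${\bf g}$. By \eqref{eq:keep}, it omits each device independently with probability at most $\delta_K$. A device is kept with a wrong sign with probability at most $Q(\sqrt{2\ln K})$. Some kept sign is therefore wrong with probability $O((\ln K)^{-1/2})$.

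Let $U^\star$ be the conditional mean of $g_\Sigma$ given $\mathcal K$ and the true signs on $\mathcal K$. From these data one can simulate the observation of the benchmark, by erasing further signs and adding fresh noise. Thus $\nmse(U^\star)\le\mmse_{\delta_K}$.

Put $\sigma^2=\E[g_\Sigma^2]$ and $B=(\ln K)^{1/8}$. The average of $K$ exact samples, conditioned on the true signs, is within $\sigma/\sqrt K$ of $U^\star$ in $L^2$. Clipping is $1$-Lipschitz. By Jensen's inequality, it moves $U^\star$ by at most $\|(|g_\Sigma|-B\sigma)_+\|_{L^2}=o(\sigma)$. Finally, the actual algorithm can be coupled with this ideal one so that they agree except with probability $O((\ln K)^{-1/2})$. Their outputs always differ by at most $2B\sigma$, and $B^2(\ln K)^{-1/2}\to0$. Hence $\|U_{\sf sel}-U^\star\|_{L^2}=o(\sigma)$, which proves the theorem.

\subsection{Proof for Proposition 1}\label{app2}
We first derive sufficient conditions for the two claims, and then verify them in each regime.

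For a link of SNR $\rho$, let $P_\pm=\mathcal N(\pm\sqrt\rho,1)$ and $\Lambda={\rm d}P_+/{\rm d}P_-=\exp(2\sqrt\rho\,y)$. Write $\alpha_i=x_i/t$. Given the factors, the gradients in \eqref{eq:module} are independent, and those attached to $e$ are positive with probability
\begin{align}
\phi_e=Q\Big(t\Big(\tau-\beta\sum_{i\in e}\alpha_i\Big)\Big).\label{eq:phi}
\end{align}
Their $L$ outputs have law $R_{\phi_e}$, where $R_\phi=((1-\phi)P_-+\phi P_+)^{\otimes L}$. We write $\E_0$ for expectation under $R_0$ and put
\begin{align}
W_\phi=\frac{{\rm d}R_\phi}{{\rm d}R_0}=\prod_{l=1}^L\big(1+\phi(\Lambda_l-1)\big),\qquad
H^2(\phi)=\tfrac12\E_0\big[(\sqrt{W_\phi}-1)^2\big].
\end{align}
In regime (A) we will have $L=1$, and these objects are defined with the SNR of the link in question. We use $Q(tu)\le N^{-u^2}$ for $u\ge0$, and $Q(tu)=N^{-u^2+o(1)}$ for fixed $u>0$.

{\bf Step 1: Converting one hyperedge.} We use a variant of the rejection kernels of \cite{mawu,brennan}. Let $\Delta=p_1-p_0$ and $D=W_\phi-1$, and define
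\begin{align}
\mathcal E=\left\{-\frac\Delta2\le D\le\frac{\Delta}{2p_0}\right\},\quad
\omega(\phi)=\E_0\big[|D|{\bf 1}_{\mathcal E^c}\big],\quad
\tilde D=D{\bf 1}_{\mathcal E}-\E_0[D{\bf 1}_{\mathcal E}].
\end{align}
Since $\E_0D=0$, we have $|\E_0[D{\bf 1}_{\mathcal E}]|\le\omega(\phi)$. If $\omega(\phi)\le\Delta/2$, then $-\Delta\le\tilde D\le\Delta/p_0$. For either value of a bit $I$, the function
\begin{align}
1+\frac{I-p_0}{\Delta}\,\tilde D\label{eq:kernel}
\end{align}
is then a probability density with respect to $R_0$. If $I$ is Bernoulli$(p_0)$, a sample from \eqref{eq:kernel} has law $R_0$. If $I$ is Bernoulli$(p_1)$, it has density $1+\tilde D$, which is within $\omega(\phi)$ of $R_\phi$ in total variation.

Both $D{\bf 1}_{\mathcal E}$ and \eqref{eq:kernel} are bounded in magnitude by $1+1/p_0$, which is polynomial in $N$. The centering constant can therefore be estimated to any inverse polynomial accuracy by averaging, and \eqref{eq:kernel} can be sampled by rejection. These approximations and finite-precision arithmetic cost $o(1)$ in the total variation of the rounded outputs, summed over all hyperedges.

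{\bf Step 2: Converting the hypergraph.} Take $\gamma=7/16$, and define $x_\ast$ by $Q(x_\ast)=N^{-9/16}$. Then $x_\ast\le3t/4$. Give \emph{every} vertex an independent standard Gaussian label conditioned to exceed $x_\ast$. For each $e$, compute $\phi_e$ from the labels, and apply \eqref{eq:kernel} with $I$ the indicator that $e$ is present. If a label in $e$ exceeds $t$, output a sample of $R_0$ instead.

Under the null law, the output has law $G(+\infty)$. Under the planted law, let $\mathcal S$ be the selected set. Sets $e\not\subset\mathcal S$ yield $R_0$ whatever their labels are. For the analysis, we may thus replace the labels outside $\mathcal S$ by Gaussians conditioned to be at most $x_\ast$. The labels are now independent standard Gaussians, and $\mathcal S=\{i:x_i>x_\ast\}$.

All labels are at most $t$ except with probability $NQ(t)=o(1)$. Given such labels, the total variation distance from the true output law is at most
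\begin{align}
\sum_{e\subset\mathcal S}\omega(\phi_e)+\Big(2\sum_{e\not\subset\mathcal S}H^2(\phi_e)\Big)^{1/2},
\end{align}
because squared Hellinger distance is subadditive over products. Call $e$ \emph{regular} if $\alpha_i\le1$ for all $i\in e$. Call it \emph{low} if it is regular and $\alpha_i\le3/4$ for some $i\in e$. By Jensen's inequality, claim 1 holds if, uniformly in $\tau\ge\tau_0$,
\begin{align}
\omega(\phi_e)\le\frac\Delta2\ \text{ for regular }e,\qquad
\E\sum_{e\text{ regular}}\omega(\phi_e)=o(1),\qquad
\E\sum_{e\text{ low}}H^2(\phi_e)=o(1).\label{eq:hide}
\end{align}

{\bf Step 3: The test.} In regime (A), first rescale the outputs and add noise so that every link has SNR $\rho_0$. The links are then identical in both regimes. Fix $b\in(0,1)$ and a level $\theta$, and put
\begin{align}
n_0&=\left\lfloor\tfrac12NQ(tb)\right\rfloor,& n_1&=L\binom{n_0}{q},\nonumber\\
f_\pm&=(1-\delta)P_\pm(y>\theta),& d&=Q\big(t(\tau_1-\beta qb)\big)(f_+-f_-).
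\end{align}
A set of $n_0$ vertices contains $n_1$ links. The test accepts if, for some such set, at least $n_1(f_-+d/2)$ of these links survive and have outputs above $\theta$. Decreasing $\tau$ can only increase the outputs, so $\psi$ is nonincreasing.

Under $G(+\infty)$, each count is binomial with parameters $n_1$ and $f_-$. Under $G(\tau_1)$, with probability $1-o(1)$ there are $n_0$ vertices with $\alpha_i\ge b$. Given the factors, their count dominates a binomial variable with parameters $n_1$ and $f_-+d$. By Bernstein's inequality, either binomial variable deviates from its mean by $n_1d/2$ with probability at most $2\exp(-n_1d^2/(10(f_-+d)))$. There are at most $N^{n_0}$ vertex sets. Hence $\psi(\tau_1)\to1$ and $\psi(+\infty)\to0$, provided that
\begin{align}
\frac{n_1d^2}{(f_-+d)\,n_0\ln N}\to\infty.\label{eq:detect}
\end{align}
For $\tau>0$, the module contains a positive gradient with probability at most $LN^{q-\tau^2/(1+q\beta^2)}$. Since $L$ is polynomial in $N$, this is $o(1)$ at a large constant $\tau_2$. Thus \eqref{eq:detect} implies claim 2.

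{\bf Step 4: Regime (A).} Choose
\begin{align}
N=\lfloor K^{1/3}\rfloor,\quad q=2,\quad L=1,\quad\beta=6,\quad\tau_0=12.005,\quad\tau_1=12.01.
\end{align}
Here $p_0=\Delta=1/2$. For regular $e$, we have $\phi_e\le N^{-c_1}$ with $c_1=0.005^2$. For large $N$, the event $\mathcal E^c$ then implies $\Lambda>N^{c_1}/2$, and $|D|\le\Lambda$ on this event. Under $P_+$, we have $\ln\Lambda\sim\mathcal N(2\rho,4\rho)$. Therefore
\begin{align}
\omega(\phi_e)\le Q\left(\frac{c_1\ln N-\ln2-2\rho}{2\sqrt\rho}\right)\le N^{-3}
\end{align}
for all $\rho\le c_0\ln K$, if $c_0$ is a small enough absolute constant. For low $e$, we have $\tau-6\sum_{i\in e}\alpha_i\ge3/2$, so $H^2(\phi_e)\le\phi_e\le N^{-9/4}$. There are fewer than $N^2$ pairs, and \eqref{eq:hide} follows.

For the test, take $b=0.996$ and $\theta=0$. Then $f_+-f_-$ is a positive constant, $n_0=N^{0.007984+o(1)}$, and $d=N^{-0.058^2+o(1)}$. The ratio in \eqref{eq:detect} is $N^{0.007984-0.006728+o(1)}$, which tends to infinity.

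{\bf Step 5: Parameters in regime (B).} Choose the constants
\begin{align}
\nu&=1+\epsilon,& a&=1/\epsilon,& q&=\lceil10^4(5a+1)\rceil,& b&=0.99,\nonumber\\
r&=\sqrt q/\epsilon,& u&=r\sqrt{2\nu-1},& \kappa&=(q-2)(1-b^2),& \beta&=\frac{b}{\nu u},
\end{align}
and set
\begin{align}
\tau_1=u+\beta qb,\quad\tau_0=\tau_1-\frac{0.01}{2\nu u},\quad
N=\lceil\exp(2\rho/r^2)\rceil,\quad L=\lceil N^{\nu^2r^2-\kappa}\rceil.
\end{align}
Then $\exp(2\rho)=N^{r^2+o(1)}$ and $N\ge K^{2\epsilon/r^2}$. Moreover,
\begin{align}
N^qL\le\exp\big(2\rho(\nu^2+\epsilon^2+o(1))\big)\le K^{(1-2\epsilon)(1+2\epsilon+2\epsilon^2)+o(1)}\le K^{1-\epsilon^2}.
\end{align}
This is where the condition $\rho\le(\frac12-\epsilon)\ln K$ is used. It also gives $N\le K^{1/3}$. We take $p_1=N^{-a}$ and $p_0=N^{-2a}$. Assumption 2 applies because $a>\frac7{16}\cdot2a$ and $2a<q-1$.

For the test, take $\theta=(2\nu-1)\sqrt\rho$. Then $f_-=N^{-\nu^2r^2+o(1)}$ and $f_+=N^{-\epsilon^2r^2+o(1)}$. Since $u^2+\epsilon^2r^2=\nu^2r^2$, we also have $d=N^{-\nu^2r^2+o(1)}$. As $n_0=N^{1-b^2+o(1)}$, the ratio in \eqref{eq:detect} is
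\begin{align}
N^{-\kappa+(q-1)(1-b^2)+o(1)}=N^{1-b^2+o(1)}\to\infty.
\end{align}

{\bf Step 6: Moment bounds in regime (B).} It remains to prove \eqref{eq:hide}. Let $X=\phi(\Lambda-1)$, which has mean zero under $P_-$. Since $\E_0[\Lambda^\nu]=\exp(2\rho\nu(\nu-1))$,
\begin{align}
L\,\E_0|X|^\nu\le\chi(\phi)\triangleq2L\phi^\nu\exp(2\rho\nu(\nu-1)).
\end{align}
The Chernoff bound gives $Q(tw)\le N^{u^2-2uw}$ for every real $w$. Insert this in \eqref{eq:phi} and use $\nu^2r^2+\nu(\nu-1)r^2=\nu u^2$. For all factor values and all $\tau\ge\tau_0$, we obtain
\begin{align}
\chi(\phi_e)\le N^{0.01-\kappa+2b\sum_{i\in e}(\alpha_i-b)+o(1)},\label{eq:chi}
\end{align}
with a uniform $o(1)$ term. Note that $0.01+2(1-b^2)=0.0498$. For regular $e$, the exponent in \eqref{eq:chi} is at most $0.0498-q(1-b)^2+o(1)$, so
\begin{align}
\chi(\phi_e)\le N^{-5a}.\label{eq:chimax}
\end{align}
Completing the square gives $\E[N^{2b\alpha_i}]=N^{b^2}$ and $\E[N^{2b\alpha_i}{\bf 1}_{\{\alpha_i\le3/4\}}]\le N^{b^2-(b-3/4)^2}$. Summing \eqref{eq:chi} over at most $N^q$ sets yields
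\begin{align}
\E\sum_e\chi(\phi_e)\le N^{0.0498+o(1)},\qquad
\E\sum_{e\text{ low}}\chi(\phi_e)\le N^{0.0498-0.0576+o(1)}.\label{eq:chisum}
\end{align}

{\bf Step 7: Tails of the likelihood ratio in regime (B).} Fix a regular $e$, and write $W=W_{\phi_e}$ and $\chi=\chi(\phi_e)$. Below, $C$ denotes constants that depend only on $\epsilon$.

For $x\ge-1$, we have $(1+x)^\nu\le1+\nu x+C|x|^\nu$. Independence of the $L$ links gives $\E_0[W^\nu]\le\exp(C\chi)$. The nonnegative function $F(w)=w^\nu-1-\nu(w-1)$ therefore satisfies $\E_0F(W)\le C\chi$. We also have $(\sqrt w-1)^2\le CF(w)$ for $w\ge0$, and $w^\nu\le CF(w)$ for $w\ge2$. Since $\Delta/(2p_0)\ge N^a/4$ and $a(\nu-1)=1$, it follows that
\begin{align}
H^2(\phi_e)\le C\chi,\qquad
\E_0\big[D{\bf 1}_{\{D>\Delta/(2p_0)\}}\big]\le C\chi/N.\label{eq:uppertail}
\end{align}

For the lower tail, let $\mu=N^{2a}$. By \eqref{eq:chimax}, $\phi_e\le\chi^{1/2}\le1/(2\mu)$, so $X\ge-1/(2\mu)$. For $x\ge-1/(2\mu)$,
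\begin{align}
(1+x)^{-\mu}\le1-\mu x+C|\mu x|^\nu.
\end{align}
This follows from Taylor's theorem when $\mu x\le1$, and from $(1+x)^{-\mu}\le1$ otherwise. Hence $\E_0[W^{-\mu}]\le\exp(C\mu^\nu\chi)\le2$ for large $N$. Markov's inequality gives
\begin{align}
R_0(W<1-\Delta/2)\le2(1-\Delta/2)^\mu\le2\exp(-N^a/4).
\end{align}
We have $|D|\le1$ on this event. Therefore $\omega(\phi_e)\le C\chi/N+2\exp(-N^a/4)$. Together with \eqref{eq:chimax}, \eqref{eq:chisum}, and \eqref{eq:uppertail}, this proves all three conditions in \eqref{eq:hide}.

\subsection{Proof for Theorem 2}\label{app3}
We use the prior of Section \ref{sec:prior} with the modules of Proposition \ref{prop1}.

{\bf Choice of constants:} Choose $B\ge1$ such that
\begin{align}
\E\min\{s^2,B^2\}\ge1-\eta/2,\qquad\E\big[(|s|-B)_+^2\big]\le\eta/4.
\end{align}
Put $\zeta=\eta/(100B^2)$ and $\tau'=(\tau_0+\tau_1)/2$. Let $\pi_0=1-2Q(\tau_0)$ and $\pi_1=1-2Q(\tau')$, so that $\pi_0<\pi_1$. With $J=\lceil\pi_1^{-n}\ln(1/\zeta)\rceil$ and $n$ large,
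\begin{align}
J\pi_0^n\le\zeta,\qquad(1-\pi_1^n)^J\le\zeta.\label{eq:tribes}
\end{align}
Let $T(w)$ be the total variation distance between a standard Gaussian conditioned to exceed $\tau_0$ and its translate by $w$. This function is even and tends to zero as $w\to0$. By bounded convergence, we can choose $\lambda>0$ with
\begin{align}
J\,\E[T(2n\lambda s)]\le\zeta,\qquad\Pp(\lambda|s|>\tau'/2)\le\zeta.\label{eq:lambda}
\end{align}
The constant $m$ is chosen below.

The modules contain $O(K^{1-c})$ devices in total, each of variance $O(\ln K)$. The alternating terms in \eqref{eq:carrier} cancel, except possibly for one. Hence
\begin{align}
\|g_\Sigma/K-s\|_{L^2}=o(1).\label{eq:sum}
\end{align}
There are $O(N)$ shared factors. This proves the claims about the rank and the variances, and reduces the problem to estimating $s$. If rational priors are desired, round the loadings to a sufficiently small inverse polynomial precision. This preserves \eqref{eq:sum} and, with probability $1-o(1)$, all the signs.

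{\bf Recovering the clipped shares:} Fix $\delta<1$ and condition on a share $v\ne0$. Each gradient in its module with $h=0$ has sign $-\sgn(v)$ with probability $1-o(1)$. By Markov's inequality, all but an $o(1)$ fraction have this sign with probability $1-o(1)$. The SNRs are bounded below, so a majority vote on the surviving outputs recovers $\sgn(v)$ with probability $1-o(1)$. We may therefore use the true sign in the analysis.

Multiply the outputs of the modules of $v$ by $\sgn(v)$, and apply the test of Proposition \ref{prop1} to each module. Let $Z$ be the number of acceptances divided by $m$. Define $\tilde\psi$ to be $1$ on $(0,\tau_1]$, $\psi$ on $(\tau_1,\tau_2)$, and $0$ on $[\tau_2,\infty)$. Since $m$ is fixed, replacing $\psi$ by $\tilde\psi$ changes the joint law of the test results by $o(1)$. Put
\begin{align}
\Psi(w)=\int_w^\infty\tilde\psi(\tau)\,\frac{{\rm d}\tau}{\tau}.
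\end{align}
After the replacement, $\E Z$ is a Riemann sum of a monotone function with values in $[0,1]$. Only the modules with inputs in $(\tau_1,\tau_2)$ contribute variance. If $|v|\ge\tau_2\exp(-m)$, we obtain
\begin{align}
\big|\E Z-\Psi(|v|)\big|\le\frac1m,\qquad
{\sf Var}(Z)\le\frac{m\ln(\tau_2/\tau_1)+1}{m^2}.\label{eq:count}
\end{align}
We have $\Psi(w)=\Psi(\tau_1)+\ln(\tau_1/w)$ for $w\le\tau_1$, and $\Psi(w)\le\Psi(\tau_1)$ otherwise. Thus
\begin{align}
\hat v=\sgn(v)\,\tau_1\exp\big(-(Z-\Psi(\tau_1))_+\big)
\end{align}
is within $\tau_1|Z-\Psi(|v|)|$ of $v$ clipped to $[-\tau_1,\tau_1]$.

Let $\zeta'=\min\{\lambda\zeta/2,(\tau_1-\tau')/3\}$. The shares have continuous laws, and the bounds in \eqref{eq:count} do not depend on $\psi$. By Chebyshev's inequality, we can fix $m$ so that all clipped shares are recovered to within $\zeta'$ with probability at least $1-\zeta-o(1)$. This choice does not depend on $\delta$.

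{\bf The Bayesian upper bound:} By \eqref{eq:share}, \eqref{eq:tribes}, and \eqref{eq:lambda}, with probability at least $1-2\zeta$ some block has all its shares in $[-\tau',\tau']$. Select the block $j$ that minimizes $\max_{0\le i\le n}|\hat v_{j,i}|$. On the good events above, its clipped shares have magnitude at most $\tau'+2\zeta'<\tau_1$. None of them was therefore changed by clipping, and
\begin{align}
\hat s=\frac1\lambda\Big(\hat v_{j,0}-\frac1{2n}\sum_{i=1}^n\hat v_{j,i}\Big)
\end{align}
satisfies $|\hat s-s|\le\zeta$. For large $K$, the failure probability is at most $4\zeta$. After clipping $\hat s$ to $[-B,B]$, its $L^2$ error is at most
\begin{align}
\frac{\sqrt\eta}{2}+\sqrt{\zeta^2+16B^2\zeta}<\sqrt\eta.
\end{align}
The conditional mean is at least as accurate as this estimator. With \eqref{eq:sum}, this proves \eqref{eq:upper}.

{\bf What the small shares reveal:} Let $V$ record every $v_{j,0}$. For $i\ge1$, let it record $v_{j,i}$ if $|v_{j,i}|\le\tau_0$, and $\sgn(v_{j,i})\cdot\infty$ otherwise. In the latter case we call the share hidden. The records for $i\ge1$ are independent of $s$.

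Fix $s$ and a block $j$. With probability $1-\pi_0^n$, the block has a hidden share. Condition on its records for $i\ge1$ and on the values of all these shares except the first hidden one. That share is then a Gaussian conditioned to lie in one tail. By \eqref{eq:share}, the effect of $s$ on $v_{j,0}$ equals the effect of translating that share by $2n\lambda s$. The law of the block's record is thus within $\pi_0^n+T(2n\lambda s)$ of its law at $s=0$.

The blocks are independent given $s$. By \eqref{eq:tribes} and \eqref{eq:lambda}, the pair $(s,V)$ is within $2\zeta$ in total variation of a pair $(s,V')$ in which $V'$ is independent of $s$.

{\bf The computational lower bound:} Define ${\bf y}'$ by making two changes to ${\bf y}$. First, carrier $k$ sends $(-1)^k\sgn(s')$. Since $\max_k|\xi_k|=O(\sqrt{\ln K})$ with probability $1-o(1)$, this changes no sign with probability $1-o(1)$. Second, for every share $v$ with $|v|>\tau_0$, each of its modules is replaced by an independent sample of $G(\sgn(v)\cdot\infty)$.

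For an efficient $U$, consider the bounded loss
\begin{align}
\ell(s,{\bf y})=\min\{(s-U({\bf y})/K)^2,B^2\}.
\end{align}
We claim that $\E\ell(s,{\bf y})=\E\ell(s,{\bf y}')+o(1)$. There are constantly many modules, so it suffices to consider the replacement of one of them. A circuit samples $s$, the shares, and the outputs of all other devices. If the share $v$ of the module has $|v|\le\tau_0$, the circuit samples the module directly. Otherwise, it applies claim 1 of Proposition \ref{prop1} to its input hypergraph with $\tau=\exp(h/m)|v|$, and multiplies the result by $\sgn(v)$. It then runs $U$ and accepts with probability $\ell/B^2$.

This circuit has size polynomial in $N$, since $N\ge K^c$. Up to $o(1)$, the planted and null laws produce the experiments before and after the replacement. The claim follows from the assumption.

The law of ${\bf y}'$ depends on $s$ only through $V$. A prediction independent of $s$ has expected bounded loss at least $\E\min\{s^2,B^2\}$, because a centered interval has the largest Gaussian probability among intervals of its length. Hence
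\begin{align}
\E\big[(s-U({\bf y})/K)^2\big]\ge\E\ell(s,{\bf y})\ge1-\frac\eta2-2\zeta B^2-o(1).
\end{align}
With \eqref{eq:sum}, this proves \eqref{eq:lower}.

\subsection{Proof for Corollary 2}\label{app4}
Use the same construction with $M$ coordinates, but replace \eqref{eq:carrier} by $g_k=\xi_k+(\ln M)s$. Take $B$ large enough that also
\begin{align}
\inf_{w\in\mathbb R}\E\min\{(|s|-w)^2,B^2\}\ge1-\frac2\pi-\frac\eta2.\label{eq:half}
\end{align}
This is possible because the left side tends to ${\sf Var}(|s|)=1-2/\pi$ as $B\to\infty$.

Now ${\rm tr}\,{\bm\Sigma}=(1+o(1))M\ln^2M$. Estimate each carrier by $\ln M$ times the clipped estimate of $s$ from Appendix \ref{app3}, and every other coordinate by zero. This gives the upper bound.

Conversely, suppose that an efficient estimator has MSE $\vartheta\,{\rm tr}\,{\bm\Sigma}$ with $\vartheta\le1$. Averaging its carrier coordinates and dividing by $\ln M$ estimates $s$ with MSE at most $\vartheta+o(1)$. With probability $1-o(1)$, every carrier has sign $\sgn(s)$. Repeat the replacement argument of Appendix \ref{app3} with these carrier signs. Then ${\bf y}'$ depends on $s$ only through $V$ and $\sgn(s)$. By \eqref{eq:half}, $\vartheta\ge1-2/\pi-\eta/2-2\zeta B^2-o(1)$, which completes the proof.

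\end{document}
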